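# Caputo and Riemann–Liouville derivatives with fixed terminal and order do not raise the optimal order of root-finding methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods that use Caputo or Riemann–Liouville derivatives with a fixed terminal have been observed to converge at best linearly. We prove that no change of the iterative formula can remedy this. Consider a deterministic method without memory that uses in each step, at real points, $m\ge1$ values of $f$ or of its ordinary derivatives and any bounded number of fractional values. If the terminals stay away from the root and the fractional orders stay away from the integers, then the order of convergence is at most $2^{m-1}$, which is already attained without fractional values. For a convolution derivative with a nonzero kernel analytic on $(0,\infty)$, evaluated on a compact interval beyond its fixed terminal, this bound holds for all $m$ if and only if the kernel is not an exponential polynomial. Finally, for a fixed terminal and a fixed order in $(0,1)$, we show that the least worst-case error on an explicit ball of analytic functions, from $m\ge1$ Hermite data and $r$ fractional values, is $\exp(-\Theta((r+1)2^m))$.

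*Keywords:* Nonlinear equations, Caputo derivative, Riemann–Liouville derivative, Optimal order, Kung–Traub bound, Computational cost

## 1. Introduction

Let $D_a^\alpha$ denote the Caputo or the Riemann–Liouville derivative of order $\alpha$ with terminal $a$. To approximate a simple zero $\bar x$ of $f$, Akgül, Cordero and Torregrosa [1] proposed the scheme

$$x_{k+1}=x_k-\Gamma(\alpha+1)\frac{f(x_k)}{D_a^\alpha f(x_k)},\qquad k=0,1,2,\ldots \tag{1}$$

and Candelario, Cordero and Torregrosa [2] proposed

$$x_{k+1}=x_k-\left(\Gamma(\alpha+1)\frac{f(x_k)}{D_a^\alpha f(x_k)}\right)^{1/\alpha},\qquad k=0,1,2,\ldots \tag{2}$$

together with a Traub-type scheme that uses one more value of $f$. The orders stated for these three methods are $2\alpha$, $1+\alpha$ and $1+2\alpha$. The analysis in the preprint version of [2] places the terminal at the unknown root, whereas the computations use a fixed terminal.

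Candelario, Cordero, Torregrosa and Vassileva [3] pointed out that the computed order of (1) and (2) is one when $\alpha\neq1$; see also [4] for a related scheme. They obtained order two by using the conformable derivative $(x-a)^{1-\alpha}f'(x)$, and so reached the Kung–Traub order $2^{n-1}$ with $n=2$ evaluations [5]. The conformable derivative carries exactly the same information as $f'(x)$. Their work therefore leaves open whether a better formula could achieve optimal order with a derivative that depends on the whole interval from $a$ to $x$.

For ordinary derivatives, the Kung–Traub conjecture was recently proved by Colbrook [6]; see also Castro Marín [7].

**Theorem 1** (Theorem 1.1, [6])**.** A deterministic method without memory that uses at most $n$ values $f^{(j)}(z)$, at real points, cannot have order $p>2^{n-1}$ for every real analytic function with a simple zero.

The estimate at a fixed scale in [6] applies to arbitrary linear observations, but it allows each observation to double the order. With $m$ ordinary and $r$ fractional evaluations, it gives the exponent $2^{m+r-1}$. This does not exclude a quadratic version of (1). We prove three results that go further.

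* If the terminals stay outside a neighbourhood of the root and the orders stay away from the integers, then the maximal order is exactly $2^{m-1}$ for every $m\ge1$ and every $r$ (Theorem 3). Points, terminals and orders may all be chosen adaptively. Neither restriction can be removed.
* Consider a convolution derivative with a nonzero kernel analytic on $(0,\infty)$, evaluated on a compact interval beyond its fixed terminal. The same conclusion holds unless the kernel is an exponential polynomial. In that exceptional case, a fixed $m$ permits arbitrarily high order (Theorem 4).
* For a fixed terminal, a fixed $\alpha\in(0,1)$ and ordinary data of Hermite type, the number of digits that can be guaranteed on an explicit ball of analytic functions is comparable to $(r+1)2^m$ (Theorem 5). This result counts all evaluations of a computation, so it also covers methods with memory.

We follow [6] in moving the root without changing the answers already given, and in passing to a single limit function. The latter idea goes back to Brent, Winograd and Wolfe [8]. The new ingredients are a nonlocality property that survives degeneration of the parameters (Lemmas 1 and 2), a choice of root that works against all later fractional evaluations at once (Lemma 4), and a quantitative interpolation result (Lemma 6).

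Section 2 establishes the nonlocality property, and Section 3 derives the maximal orders from it. Section 4 treats the total cost. Section 5 revisits the tests of [3], and Section 6 contains some conclusions.

## 2. Deduction of the nonlocality property

In Sections 2 and 3, the functions $f$ are entire and real on $\mathbb R$. Termwise application of the power rule (see [9]) gives, for noninteger $\alpha$ and real $y\ne a$,

$$D_a^\alpha f(y)=|y-a|^{-\alpha}\sum_{j\ge\nu}\frac{f^{(j)}(a)\,(y-a)^j}{\Gamma(j+1-\alpha)}. \tag{3}$$

Here $\nu=0$ in the Riemann–Liouville case, which includes fractional integrals when $\alpha<0$. In the Caputo case, $\alpha>0$ and $\nu=\lceil\alpha\rceil$. The operator is left-sided if $y>a$ and right-sided if $y<a$.

Let $I$ be a nonempty bounded open interval. We consider two families of evaluations.

**The family $\mathcal N_{I,\delta}$.** For $\delta>0$, it consists of all functionals (3), of either type, with $a\notin I$ and $\operatorname{dist}(\alpha,\mathbb Z)\ge\delta$.

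**The family $\mathcal N_T$.** Fix $a<\inf I$, an integer $\nu\ge0$, and a kernel $\varphi\not\equiv0$ that is real analytic on $(0,\infty)$ and integrable near $0$. Put

$$Tf(y)=\int_a^y\varphi(y-t)f^{(\nu)}(t)\,dt. \tag{4}$$

The family consists of the functionals $Tf(y)$ and $(Tf)'(y)$ with $y\in\overline I$. We call $\varphi$ an *exponential polynomial* if it solves a nontrivial homogeneous linear differential equation with constant coefficients.

Let $X$ be the Banach space of real power series $g=\sum g_jt^j$ with $\|g\|=\sum j!\,|g_j|<\infty$. Its elements are entire, and translations are bounded operators on it. For every $j\ge0$,

$$|g^{(j)}(t)|\le e^{|t|}\|g\|\quad(t\in\mathbb R),\qquad |g^{(j)}(t)|\le\|g\|\quad(|t|\le1). \tag{5}$$

All the functionals above belong to the dual space $X^*$.

**Definition.** A family $\mathcal N\subset X^*$ is *nonlocal at* $\zeta$ if, for every fixed $r$, no nonzero functional of the form

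$$\mu(f)=\sum_{j=0}^d c_jf^{(j)}(\zeta) \tag{6}$$

is a limit in $X^*$ of linear combinations of at most $r$ elements of $\mathcal N$.

This is stronger than linear independence. The evaluation points may merge and the coefficients may become unbounded, as they do in divided differences.

**Lemma 1.** The family $\mathcal N_{I,\delta}$ is nonlocal at every $\zeta\in I$.

*Proof.* For $\lambda\in X^*$, put $\hat\lambda(s)=\sum_j\lambda(t^j)s^j/j!$, which is analytic for $|s|<1$. Convergence in $X^*$ implies locally uniform convergence of these transforms. A nonzero functional (6) has transform $q(s)e^{\zeta s}$, with $q$ a nonzero polynomial. Up to a constant factor, the transform of (3) is

$$u(s)=e^{as}\sum_{j\ge\nu}\frac{((y-a)s)^j}{\Gamma(j+1-\alpha)}.$$

With $v(s)=s^\nu e^{as}$, termwise differentiation gives

$$su'=(\alpha+ys)u+\frac{(y-a)^\nu}{\Gamma(\nu-\alpha)}\,v,\qquad sv'=(\nu+as)v.$$

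Let $\lambda$ be a combination of $r$ elements of the family. List the corresponding functions $u_1,v_1,\dots,u_r,v_r$ as $w_1,\dots,w_{2r}$, and put $w_{2r+1}=0$. Then

$$sw_i'=(\beta_i+b_is)w_i+\gamma_iw_{i+1}, \tag{7}$$

where each $(\beta_i,b_i)$ belongs to the closed set

$$Z=\{(\beta,b):\ \operatorname{dist}(\beta,\mathbb Z)\ge\delta\ \text{ or }\ b\notin I\}.$$

For a polynomial $Q$ whose coefficient vector has norm one, define

$$M[Q,\beta,b]\,w=\frac{sQw'-sQ'w-(\beta+bs)Qw}{1+|\beta|+|b|}.$$

By (7), the operator $M[Q,\beta_i,b_i]$ sends $Qw_i$ to a multiple of $Q^2w_{i+1}$.

Consider an expression $\sum_{l\ge i}Q_lw_l$ with polynomial coefficients of degree at most $D$. Take $Q$ proportional to $Q_i$, or $Q=1$ if $Q_i=0$. Then $M[Q,\beta_i,b_i]$ turns this expression into $\sum_{l>i}\tilde Q_lw_l$, with degrees at most $2D+1$. Starting from $\hat\lambda$, we obtain

$$M_{2r}\cdots M_1\hat\lambda=0,\qquad M_i=M[Q^{[i]},\beta_i,b_i],\quad \deg Q^{[i]}\le4^r. \tag{8}$$

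Suppose that a sequence of such combinations converges to a nonzero functional (6). Along a subsequence, the coefficients of every $M_i$ converge. If $(\beta_i,b_i)$ stays bounded, the limit is $M[Q,\beta,b]$ with $Q\ne0$ and $(\beta,b)\in Z$. If $|\beta_i|+|b_i|\to\infty$, the limit is multiplication by a nonzero polynomial. By (8), the product of the limit operators annihilates $qe^{\zeta s}$.

However, each limit operator maps $\mathbb R[s]e^{\zeta s}$ injectively into itself. This is clear for a multiplication. In the other case, $M[Q,\beta,b](pe^{\zeta s})=0$ with $p\neq0$ would mean

$$\frac{p'}p-\frac{Q'}Q=\frac\beta s+b-\zeta .$$

Letting $s\to\infty$ gives $b=\zeta\in I$, and the residue at $0$ gives $\beta\in\mathbb Z$. This contradicts $(\beta,b)\in Z$. Hence the product cannot annihilate $qe^{\zeta s}$. □

**Lemma 2.** If $\varphi$ is not an exponential polynomial, then $\mathcal N_T$ is nonlocal at every $\zeta\in I$.

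*Proof.* Put $b=\sup I$. The formula $Tf(y)=\int_0^{y-a}\varphi(\tau)f^{(\nu)}(y-\tau)\,d\tau$ shows that $T:C^{N+\nu}[a,b]\to C^N(\overline I)$ is bounded for every $N$. In particular, $(Tf)'(y)$ is a limit in $X^*$ of combinations of two values of $Tf$. It therefore suffices to consider values.

Suppose that $\lambda_n\to\mu\ne0$, with $\mu$ as in (6) and each $\lambda_n$ a combination of $r$ values. In terms of divided differences,

$$\lambda_n(f)=\sum_{i=1}^r c_{ni}\,(Tf)[y_{n1},\dots,y_{ni}].$$

Divide by $\max(1,|c_{n1}|,\dots,|c_{nr}|)$ and pass to a convergent subsequence. We obtain

$$\sum_{i=1}^r c_i'\,(Tf)[y_1,\dots,y_i]=\theta\mu(f),\qquad 0\le\theta\le1.$$

Some $c_i'$ is nonzero. This follows from the normalization if $\theta=0$, and from $\mu\ne0$ otherwise. Divided differences of successive orders are linearly independent, also with repeated nodes. Thus, writing $\partial$ for differentiation,

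$$\sum_{l=1}^e\big(Q_l(\partial)Tf\big)(\eta_l)=\theta\mu(f), \tag{9}$$

where $e\ge1$, the points $\eta_1<\dots<\eta_e$ lie in $\overline I$, and the $Q_l$ are nonzero polynomials. By density of polynomials, (9) holds for all $f\in C^\infty[a,b]$.

Choose $U=(\eta_e-\varepsilon,\eta_e)\subset(a,b)$ containing neither $\zeta$ nor any $\eta_l$. For $f$ compactly supported in $U$, integration by parts reduces (9) to

$$\int_U\big(Q_e(\partial)\varphi^{(\nu)}\big)(\eta_e-t)\,f(t)\,dt=0.$$

Hence $Q_e(\partial)\varphi^{(\nu)}=0$ on $(0,\varepsilon)$, and by analyticity on $(0,\infty)$. This contradicts the hypothesis. □

## 3. Convergence analysis

An *ordinary evaluation* is a value $f^{(j)}(z)$ with $j\ge0$ and $z\in\mathbb R$. Given a family $\mathcal N$, an *$(m,r)$-method* starts from $x$, makes at most $m$ ordinary evaluations and at most $r$ evaluations from $\mathcal N$, and returns a number $\Phi_f(x)$. The two kinds of evaluation may be interleaved. Each choice, and the output, is an arbitrary function of $x$ and of the answers already received.

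The method has *order $p$ on $I$* if

$$\Phi_f(x)-\bar x=O(|x-\bar x|^p)\qquad(x\to\bar x)$$

for every real entire $f$ and every simple zero $\bar x\in I$. The constant may depend on $f$ and $\bar x$.

We use the following consequence of the separation theorem for convex sets.

**(D)** Let $\Theta$ be a bounded linear map from a Banach space to a finite-dimensional normed space $Y$. If $\|\mu\circ\Theta\|\ge\tau\|\mu\|$ for all $\mu\in Y^*$, where $\tau>0$, then every $y\in Y$ has a preimage of norm at most $2\|y\|/\tau$.

For $N\subset\mathcal N$, let $\ker N$ be the common kernel of its elements. A subspace $K\subset X$ has *property $P(\zeta,d,r,\sigma)$* if, for every $N\subset\mathcal N$ with $|N|\le r$ and every $0\le j\le d$, there is a function $g$ such that

$$g\in K\cap\ker N,\qquad \|g\|\le1/\sigma,\qquad g(t)=(t-\zeta)^j+O\big((t-\zeta)^{j+1}\big). \tag{10}$$

**Lemma 3.** If $\mathcal N$ is nonlocal at $\zeta$, then for all $d$ and $r$ the space $X$ has $P(\zeta,d,r,\sigma)$ for some $\sigma>0$.

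*Proof.* For $c\in\mathbb R^{d+1}$, put $\mu_c(f)=\sum c_jf^{(j)}(\zeta)/j!$. By compactness of the Euclidean unit sphere, the distance from $\mu_c$ to the set of all $r$-term combinations of $\mathcal N$ is at least $2\sigma|c|$, for some $\sigma>0$. By the Hahn–Banach theorem, the norm of $\mu_c$ on $\ker N$ equals its distance from the span of $N$. Now apply (D) to the map that sends $g\in\ker N$ to its first $d+1$ Taylor coefficients at $\zeta$. □

The next lemma describes the effect of one ordinary evaluation. Its essential feature is that $\zeta'$ does not depend on $N$.

**Lemma 4.** For each $d\ge1$ there is $c_d\in(0,1/2]$ with the following property. Suppose that $|\zeta|\le1/2$, that $K$ has $P(\zeta,d,(d^2+1)r,\sigma)$, and that $0<\rho\le c_d\sigma$. Then, for every linear functional $L$, there is $\zeta'\in[\zeta,\zeta+\rho]$ such that $K\cap\ker L$ has $P(\zeta',d-1,r,c_d\sigma\rho)$.

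*Proof.* Constants denoted by $C$ depend only on $d$. Let $\Pi_j$ be the space of polynomials in $u$ of degree at most $j$, with $|q|$ the sum of the absolute values of the coefficients. Put $s_i=i/d^2$ for $0\le i\le d^2$. By (5) and (10), $\sigma\le1$, so $[\zeta,\zeta+\rho]\subset[-1,1]$.

First fix $N$ with $|N|\le(d^2+1)r$, and let $g_0,\dots,g_d$ be the functions given by (10). Define a linear map $E:\Pi_d\to K\cap\ker N$ by $E(u^j)=\rho^{-j}g_j$, and put $\tilde q(u)=(Eq)(\zeta+\rho u)$. Taylor's formula and (5) give

$$\max_{[0,1]}|\tilde q^{(l)}-q^{(l)}|\le|q|\frac\rho\sigma\quad(0\le l\le d),\qquad \|Eq\|\le\frac{|q|}{\sigma\rho^{\deg q}}. \tag{11}$$

For each $j<d$, choose a functional $\ell_j$ of norm one on $\Pi_{j+1}$ whose kernel is contained in that of $L\circ E$. The polynomials $(u-s)^{j+1}$, $s\in\mathbb R$, span $\Pi_{j+1}$. Therefore

$$p_j(s)=\ell_j\big((u-s)^{j+1}\big)$$

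is a nonzero polynomial of degree at most $j+1$. Together, the $p_j$ have at most $d(d+1)/2\le d^2$ zeros, so $\max_i\min_j|p_j(s_i)|>0$. This quantity is continuous in $(\ell_0,\dots,\ell_{d-1})$, which ranges over a compact set. Hence there is $s\in\{s_0,\dots,s_{d^2}\}$ with $|p_j(s)|\ge1/C$ for all $j<d$.

Fix $j<d$. For $0\le n\le j$ there are numbers $|\gamma_n|\le C$ such that

$$q_n=(u-s)^n-\gamma_n(u-s)^{j+1}\in\ker\ell_j.$$

By (11), the matrix $\big(\tilde q_n^{(l)}(s)/l!\big)_{n,l\le j}$ differs from the identity by at most $C\rho/\sigma$. If $c_d$ is small, a combination $q$ of the $q_n$, with $|q|\le C$, therefore satisfies $\tilde q=(u-s)^j+O((u-s)^{j+1})$. With $\zeta'=\zeta+\rho s$, the function $g=\rho^jEq$ satisfies

$$g\in K\cap\ker L\cap\ker N,\qquad \|g\|\le\frac{C}{\sigma\rho},\qquad g(t)=(t-\zeta')^j+O\big((t-\zeta')^{j+1}\big).$$

We also take $c_d\le1/C$.

Now suppose that none of the points $\zeta+\rho s_i$ satisfies the lemma. For each $i$, choose a set $N_i$, with $|N_i|\le r$, for which the required property fails at that point. Apply the construction above to $N=\bigcup_iN_i$. At one of the points $\zeta+\rho s_i$, it produces all the required functions inside $\ker N\subset\ker N_i$. This is a contradiction. □

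After a translation, we may assume that $[-\eta_0,\eta_0]\subset I$ with $0<\eta_0\le1/2$. Let

$$\mathcal U=\{t+g:\ g\in X,\ \|g\|<\eta_0\}.$$

By (5), every $f\in\mathcal U$ satisfies $1/2\le f'\le3/2$ on $[-1,1]$ and has a unique zero $\zeta(f)$ there. Moreover,

$$|\zeta(f)|<\eta_0,\qquad |\zeta(f)-\zeta(\tilde f)|\le2\|f-\tilde f\|. \tag{12}$$

Fix an $(m,r)$-method with $m\ge1$, and put $R_d=r\prod_{i=1}^d(i^2+1)$.

**Lemma 5.** Let $f_*\in\mathcal U$, and let $K$ have $P(\zeta(f_*),m,R_m,\sigma)$. For every $\eta>0$ there is $c>0$ such that the following holds for all $0<\varepsilon\le\sigma$. With $x=\zeta(f_*)-\varepsilon$, some $f\in\mathcal U\cap(f_*+K)$ satisfies

$$\|f-f_*\|\le\eta,\qquad \varepsilon\le\zeta(f)-x\le2\varepsilon,\qquad |\Phi_f(x)-\zeta(f)|\ge c\,\varepsilon^{2^{m-1}}.$$

In addition, some $g\in K$ with $g(\zeta(f))\ne0$ is annihilated by all the evaluations used to compute $\Phi_f(x)$.

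*Proof.* We may assume that $\eta\le1$ and that the closed ball of radius $\eta$ about $f_*$ lies in $\mathcal U$. Put $c_*=\min_{1\le d\le m}c_d$ and $\kappa=\min\{c_*,\eta/(3m+3)\}$. Define

$$\sigma_0=\sigma,\qquad \rho_0=\kappa\varepsilon,\qquad \sigma_{k+1}=c_*\sigma_k\rho_k,\qquad \rho_{k+1}=\kappa\sigma_{k+1}.$$

The $\rho_k$ decrease and satisfy $\rho_k\le\kappa\min(\sigma_k,\varepsilon)$. Also, $\rho_m=2c\,\varepsilon^{2^{m-1}}$ for a constant $c>0$ independent of $\varepsilon$.

We first describe how to move a zero. Let $\zeta=\zeta(f)$, $g(\zeta)=1$ and $\|g\|\le1/\sigma_k$. By (5), $g\ge1/2$ on $[\zeta,\zeta+\rho_k]$. For any $\zeta'$ in this interval, the function

$$f-\frac{f(\zeta')}{g(\zeta')}\,g \tag{13}$$

vanishes at $\zeta'$ and is within distance $3\rho_k/\sigma_k\le3\kappa$ of $f$.

We now run the method from $x$, keeping a current function that is consistent with all the answers. Initially it is $f_*$. After $k$ ordinary evaluations, let $\zeta_k$ be its zero, and let $K_k$ be the subspace of $K$ annihilated by those evaluations. We maintain that $K_k$ has $P(\zeta_k,m-k,R_{m-k},\sigma_k)$.

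A request from $\mathcal N$ is answered with the current function. The maintained property is unaffected.

Suppose that an ordinary evaluation $L$ is requested. Lemma 4 gives $\zeta_{k+1}\in[\zeta_k,\zeta_k+\rho_k]$ at which $K_{k+1}=K_k\cap\ker L$ has the next property. Let $N$ be the set of evaluations from $\mathcal N$ made so far, and take $g\in K_k\cap\ker N$ from (10) with $j=0$. Move the zero to $\zeta_{k+1}$ by (13). This preserves all earlier answers. Then answer $L$ with the new function.

Suppose that the method stops after $k\le m$ ordinary evaluations. One more application of (13) gives two functions with identical answers and with zeros $\zeta_k$ and $\zeta_k+\rho_k$. For one of them, the error is at least $\rho_k/2\ge\rho_m/2$. The function $g$ used in this last move is nonzero at both zeros, which gives the additional assertion. There were at most $m+1$ moves, so the function changed by at most $\eta$ and its zero moved to the right by at most $\varepsilon$. □

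**Theorem 2.** Let $\mathcal N\subset X^*$ be nonlocal at every point of $I$, and let $m\ge1$, $r\ge0$. For every $(m,r)$-method there are a real entire function $f$, a simple zero $\bar x\in I$, and points $x_n\to\bar x$, $x_n\ne\bar x$, such that

$$\frac{|\Phi_f(x_n)-\bar x|}{|x_n-\bar x|^p}\longrightarrow\infty\qquad\text{for every }p>2^{m-1}.$$

*Proof.* Put $p_0=2^{m-1}$. We construct functions $f_n\in\mathcal U$ and starting points $x_n$. Let $K^{(n)}$ be the common kernel of the evaluations used to compute $\Phi_{f_1}(x_1),\dots,\Phi_{f_n}(x_n)$. We maintain that some $g\in K^{(n)}$ is nonzero at $\zeta(f_n)$. We start with $f_0=t$ and $K^{(0)}=X$.

Suppose that stage $n-1$ is complete and that $K^{(n-1)}$ is defined by $q$ functionals. By Lemma 3, $X$ has $P(\zeta(f_{n-1}),m+q,R_{m+q},\sigma)$ for some $\sigma>0$. Apply Lemma 4 to these $q$ functionals in turn, with arbitrarily small values of $\rho$. We find points $\zeta'$, arbitrarily close to $\zeta(f_{n-1})$, at which $K^{(n-1)}$ has $P(\zeta',m,R_m,\sigma')$ for some $\sigma'>0$.

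Using the maintained function $g$ in (13), move the zero to such a point. Then apply Lemma 5, choosing $\varepsilon=\varepsilon_n\le1/n$ after $c$ is known and so that $c\ge2\varepsilon_n^{1/n}$. We obtain $x_n$ and $f_n\in f_{n-1}+K^{(n-1)}$, with $\|f_n-f_{n-1}\|$ below any prescribed positive bound, such that

$$\varepsilon_n\le\zeta(f_n)-x_n\le2\varepsilon_n,\qquad |\Phi_{f_n}(x_n)-\zeta(f_n)|\ge2\varepsilon_n^{p_0+1/n}.$$

The last assertion of Lemma 5 supplies the function $g$ for the next stage.

Prescribe the successive bounds so that $f_n$ converges to some $f\in\mathcal U$ with $\|f-f_n\|\le\varepsilon_n^{p_0+1/n}/4$ for all $n\ge1$. Since $K^{(n)}$ is closed, $f-f_n\in K^{(n)}$. The method started at $x_n$ thus receives the same answers for $f$ as for $f_n$, and $\Phi_f(x_n)=\Phi_{f_n}(x_n)$. With $\bar x=\zeta(f)$, (12) gives

$$\varepsilon_n/2\le\bar x-x_n\le3\varepsilon_n,\qquad |\Phi_f(x_n)-\bar x|\ge\varepsilon_n^{p_0+1/n}.$$

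The conclusion follows. □

**Theorem 3.** Let $m\ge1$, $r\ge0$ and $\delta>0$. Consider the $(m,r)$-methods whose fractional evaluations are Caputo or Riemann–Liouville values with terminals outside $I$ and orders at distance at least $\delta$ from $\mathbb Z$. Their maximal order on $I$ is exactly $2^{m-1}$.

*Proof.* The upper bound follows from Lemma 1 and Theorem 2. For $m\ge2$ it is attained by the Kung–Traub methods [5], which use no fractional values. For $m=1$ it is attained by $\Phi_f(x)=x$. □

In particular, let $a$ and $\alpha\notin\mathbb Z$ be fixed. No formula built from the data of (1) or (2) has order greater than one, and a second value of $f$ permits at most order two. No method of this kind with $m,r\ge1$ reaches the Kung–Traub order $2^{m+r-1}$.

**Remark.** Both restrictions in Theorem 3 are needed, already for $m=r=1$. For the Caputo derivative with $0<\alpha<1$, formula (3) gives

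$$\Gamma(2-\alpha)\,h^{\alpha-1}D^\alpha_{x-h}f(x)=f'(x)+O(h).$$

For a fixed $a<\bar x$ and $x$ near $\bar x$, it also gives $D_a^{1-h}f(x)=f'(x)+O(h)$. With $h=|f(x)|$, either expression can replace $f'(x)$ in Newton's method without lowering its order. These two devices appear, for fractional gradient and Newton methods, in [10, 11].

**Theorem 4.** Let $T$ be as in (4), with $\varphi\not\equiv0$ analytic on $(0,\infty)$ and integrable near $0$, and with $a<\inf I$. Consider the $(m,r)$-methods for the family $\mathcal N_T$.

(i) If $\varphi$ is not an exponential polynomial, their maximal order on $I$ is $2^{m-1}$ for all $m\ge1$ and $r\ge0$.

(ii) If $A(\partial)\varphi=0$ for a monic real polynomial $A$ of degree $q$, and $m=\max(1,\nu+q-1)$, then every integer order $p\ge2$ is attained with $r=p+q+1$.

*Proof.* Part (i) follows from Lemma 2 and Theorem 2, with attainment as in Theorem 3.

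In case (ii), $\varphi$ is entire, and

$$(Tf)^{(i)}(y)=\sum_{l<i}\varphi^{(l)}(0)f^{(\nu+i-1-l)}(y)+\int_a^y\varphi^{(i)}(y-t)f^{(\nu)}(t)\,dt.$$

Hence $A(\partial)Tf=Q(\partial)f$ for a polynomial $Q$. Let $l_0$ be the first index with $\varphi^{(l_0)}(0)\ne0$. Then $l_0\le q-1$, and $Q$ is nonzero of degree $\nu+q-1-l_0\le m$.

Evaluate $f(x),\dots,f^{(m-1)}(x)$ and put $h=|f(x)|^p$. For $x\ne\bar x$ near $\bar x$, the points $x+ih$, $0\le i\le p+q$, are distinct and lie in $I$. Forward differences of $Tf$ at these points give $(Tf)^{(i)}(x)$, $i\le p+q$, with error $O(h)$.

The identities $\partial^iQ(\partial)f=\partial^iA(\partial)Tf$ then determine $f(x),\dots,f^{(p-1)}(x)$ recursively, with error $O(h)$. Insert these approximations into Schröder's one-point iteration of order $p$ (see [12]), which is a smooth function of the data where $f'\neq0$. The resulting error is $O(|x-\bar x|^p)+O(h)=O(|x-\bar x|^p)$. □

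For $0<\alpha<1$ and $c>0$, case (i) includes the tempered kernel $t^{-\alpha}e^{-ct}$ and the Mittag-Leffler kernel $E_\alpha(-ct^\alpha)$ of the Atangana–Baleanu derivative, since neither is differentiable at $0$. The Caputo–Fabrizio kernel $e^{-ct}$, with $\nu=1$, falls under case (ii) with $m=1$.

Tarasov [13] proposed that an operator reducible to a differential equation of integer order should not be regarded as fractional. Theorem 4 shows that, within the class (4), only operators with such a reduction can raise the order.

## 4. Computational cost

The order of convergence does not measure what happens when the number of fractional evaluations grows. We now count all the evaluations of a computation.

Fix $\alpha\in(0,1)$, the terminal $a=0$, and one of the two derivatives (3). Let $H$ be the Banach algebra of real power series with $\|g\|_H=\sum|g_j|4^j<\infty$, and put

$$\mathcal F=\{t-2+g:\ \|g\|_H\le1/2\}.$$

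Since $j3^{j-1}\le4^j/2$, every $f\in\mathcal F$ satisfies $3/4\le f'\le5/4$ on $[1,3]$. It has one zero in that interval, and this zero lies in $[3/2,5/2]$.

We allow any deterministic adaptive algorithm that uses at most $r$ values $D_0^\alpha f(y)$ with $y\in(0,3]$, and at most $m$ ordinary evaluations at points of $[1,3]$. The ordinary data must be of *Hermite type*: $f^{(j)}(z)$ is requested only after $f(z),\dots,f^{(j-1)}(z)$. Let $E(m,r)$ be the infimum, over these algorithms, of the worst-case error in the zero over $\mathcal F$. In this section, constants denoted by $C$ depend only on $\alpha$.

We use the operator

$$BG(t)=\frac1{\Gamma(\alpha)}\int_0^1(1-u)^{\alpha-1}u^{-\alpha}G(tu)\,du,\qquad Bt^j=\frac{\Gamma(j+1-\alpha)}{j!}\,t^j. \tag{14}$$

It is bounded on $H$ and on $C[0,3]$. By (3), $D_0^\alpha BG(y)=y^{-\alpha}G(y)$ in the Riemann–Liouville case. The same holds in the Caputo case if $G(0)=0$.

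**Lemma 6.** There is $A=A(\alpha)\ge1$ with the following property. Let $\omega$ be a monic polynomial of degree $k\ge1$ with all its zeros in $[1,3]$, let $y_1,\dots,y_r\in(0,3]$, and let $q\in H$. Then some $g\in H$ agrees with $q$ at the zeros of $\omega$, counted with multiplicity, and satisfies

$$D_0^\alpha g(y_i)=0\quad(1\le i\le r),\qquad \|g\|_H\le A^{k+r}\|q\|_H.$$

*Proof.* Put $\Omega(y)=y\prod_i(y-y_i)$, so that $\|\Omega\|_H\le7^{r+1}$. We seek $g=B(\Omega h)$ with $h\in H$; the fractional conditions then hold automatically.

Let $H_\omega$ be the subspace of functions vanishing at the zeros of $\omega$, with multiplicity. Let $\mu\in H^*$ have norm one and vanish on $H_\omega$. By (D), applied with $Y=H/H_\omega$, it suffices to prove

$$\tau:=\sup_{\|h\|_H\le1}|\mu(B(\Omega h))|\ge C^{-(k+r)}. \tag{15}$$

We extend all functionals complex-linearly, which does not change their norms.

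The functional $\mu$ is a combination of Hermite data at the zeros of $\omega$. It therefore acts on any function $F$ holomorphic in the $1/4$-neighbourhood $U$ of $[1,3]$. Replace $F$ by its interpolating polynomial in Newton form, and bound the divided differences by Cauchy's estimates. This gives $|\mu(F)|\le C^k\sup_U|F|$. Consequently, with $\mu$ acting in the variable $t$, the function

$$\psi(v)=\mu\big((t+v)^{\alpha-1}\big)$$

is holomorphic and bounded by $C^k$ in the half-plane $\operatorname{Re}v>-1/2$.

We next bound $\psi$ from below. If $\|F\|_H\le1$, then $w^{\alpha-1}F(1/w)$ is holomorphic and bounded by $4$ in the $1/24$-neighbourhood of $[1/3,1]$. Its Hermite interpolant $\sum_{j<k}b_jw^j$ at the reciprocals of the zeros of $\omega$ thus satisfies $\sum|b_j|\le C^k$. The functions $F(t)$ and $\sum b_jt^{\alpha-1-j}$ have the same Hermite data. Since $\|\mu\|=1$, it follows that

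$$\max_{j<k}|\mu(t^{\alpha-1-j})|\ge C^{-k}.$$

The Taylor coefficients of $\psi$ at $0$ are $\binom{\alpha-1}{j}\mu(t^{\alpha-1-j})$, and $\big|\binom{\alpha-1}{j}\big|\ge(1-\alpha)^j$. Hence $\max_{|v|=\rho}|\psi(v)|\ge C^{-k}$ for every $\rho\in[1/8,1/4]$.

By Chebyshev's bound for monic polynomials, some $\rho$ in this interval satisfies $|\Omega(\rho)|\ge32^{-r-1}$. The zeros of $\Omega$ are nonnegative, so $|\Omega(-v)|\ge|\Omega(\rho)|$ on $|v|=\rho$. Therefore

$$\max_{|v|=\rho}|\Omega(-v)\psi(v)|\ge C^{-(k+r)}. \tag{16}$$

Now take $h(y)=1/(y+v)$ with $|v|>5$ and $\operatorname{Re}v>0$. Then $\|h\|_H=1/(|v|-4)<1$, and (14) gives $Bh(t)=\Gamma(1-\alpha)v^{-\alpha}(t+v)^{\alpha-1}$. Writing $v=e^\xi$, we obtain

$$S(\xi):=\mu(B(\Omega h))=\Gamma(1-\alpha)\,e^{-\alpha\xi}\,\Omega(-e^\xi)\,\psi(e^\xi)+p(e^\xi), \tag{17}$$

where

$$p(v)=\mu\left(B\,\frac{\Omega(y)-\Omega(-v)}{y+v}\right)$$

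is a polynomial in $v$. The right side of (17) extends $S$ holomorphically to the fixed domain

$$\Delta=\{-3<\operatorname{Re}\xi<-1,\ |\operatorname{Im}\xi|<10\}\cup\{-3<\operatorname{Re}\xi<3,\ |\operatorname{Im}\xi|<1\},$$

and $|S|\le C^{k+r}$ there. On the disc $|\xi-5/2|\le1/4$ we have $|S|\le\tau$.

Let $W\subset\Delta$ be the compact rectangle $-\log8\le\operatorname{Re}\xi\le-\log4$, $|\operatorname{Im}\xi|\le3\pi$. The two-constants theorem (see [14]) gives an absolute constant $\theta\in(0,1)$ such that

$$\max_W|S|\le\tau^\theta\big(\sup_\Delta|S|\big)^{1-\theta}\le\tau^\theta C^{k+r}.$$

On the other hand, for $\operatorname{Re}\xi=\log\rho$ and $|\operatorname{Im}\xi|\le\pi$,

$$S(\xi+2\pi i)-S(\xi)=\Gamma(1-\alpha)\,(e^{-2\pi i\alpha}-1)\,e^{-\alpha\xi}\,\Omega(-e^\xi)\,\psi(e^\xi).$$

Since $\alpha\notin\mathbb Z$, (16) yields $\max_W|S|\ge C^{-(k+r)}$. This proves (15). □

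**Theorem 5.** In the setting of this section, there are constants $c_1,c_2>0$, depending only on $\alpha$, such that for all $m\ge1$ and $r\ge0$,

$$e^{-c_1(r+1)2^m}\le E(m,r)\le e^{-c_2(r+1)2^m}.$$

*Proof. Lower bound.* We answer the requests with a current function $f$, initially $t-2$. After $k$ ordinary evaluations, let $\omega$ be the monic polynomial of degree $k$ whose zeros are their points, with repetitions. Let $\zeta$ be the current zero, and put $w_k=|\omega(\zeta)|$. Thus $w_0=1$.

Apply Lemma 6 to $\omega(t)(t-\zeta)$, with $q=\omega$ and the fractional evaluation points used so far. Since $\|\omega\|_H\le7^k$, we obtain a function $g$ that is annihilated by all previous evaluations and satisfies

$$|g(\zeta)|=w_k,\qquad \|g\|_H\le(7A)^{k+r+1}.$$

We allow changes $f\mapsto f+\lambda g$ of norm at most $2^{-k-2}$, once for each $k$. These bounds sum to $1/2$, so all the functions remain in $\mathcal F$. The zero depends continuously on $\lambda$, and the derivatives are at most $5/4$. Hence the attainable zeros cover $[\zeta-\rho_k,\zeta+\rho_k]$, where

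$$\rho_k=(56A)^{-(k+r+1)}w_k.$$

Since $|\omega'|\le k2^{k-1}$ on $[1,3]$, we have $|\omega|\ge w_k/2$ on this interval.

Fractional requests are answered without changing $f$. When an ordinary evaluation at $z$ is requested, we first move the zero to an endpoint of the interval farthest from $z$, and then answer. With $C_0=112A$, this gives

$$w_{k+1}\ge\rho_kw_k/2\ge C_0^{-(k+r+1)}w_k^2.$$

It follows that

$$-\log w_k\le\log C_0\sum_{i<k}2^{k-1-i}(i+r+1)\le2^k(r+2)\log C_0.$$

When the algorithm stops, with $k\le m$, both zeros $\zeta\pm\rho_k$ are consistent with its data. Its worst-case error is therefore at least $\rho_k\ge C_0^{-3(r+1)2^m}$.

*Upper bound.* First evaluate $D_0^\alpha f$ at $r$ distinct points of $(0,3]$. After $k$ further values $f(z_1),\dots,f(z_k)$, let $Z_k$ be the set of zeros of the functions in $\mathcal F$ that are consistent with the data, and let $d_k$ be its diameter. Choose $z_{k+1}\in Z_k$, and finally return a point of $Z_m$. If a node repeats, it is the exact zero. We may thus assume that the nodes are distinct.

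Let $f,\tilde f$ be consistent with the data at stage $k\ge1$, with zeros $\zeta,\tilde\zeta$. Their difference $h$ is bounded by $1$ in the disc of radius $4$ and vanishes at $z_1,\dots,z_k$. Division by Blaschke factors gives

$$|\zeta-\tilde\zeta|\le\frac43|h(\zeta)|\le\frac43\prod_{i=1}^k\frac{4|\zeta-z_i|}{16-\zeta z_i}\le\frac23\,d_0\cdots d_{k-1}.$$

Since $d_0\le1$, we get $d_1\le2/3$ and, by induction, $d_m\le d_1^{2^{m-2}}$.

It remains to improve the bound for $d_1$. By (3),

$$G(y)=y^\alpha D_0^\alpha h(y)=\sum_{j\ge\nu}\frac{j!\,h_j}{\Gamma(j+1-\alpha)}\,y^j$$

is holomorphic and bounded by $C$ for $|y|\le7/2$. It has $r$ distinct zeros in $(0,3]$. Blaschke factors for this disc give $|G|\le C(6/7)^r$ on $[0,3]$.

By (14), $h-BG$ is constant. Since $h(z_1)=0$, it follows that $|h|\le C(6/7)^r$ on $[0,3]$. Thus

$$d_1\le\min\{2/3,\ C(6/7)^r\}\le e^{-4c_2(r+1)}$$

for some $c_2>0$, and $d_m\le e^{-c_2(r+1)2^m}$. □

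By Theorem 5, the least $m\ge1$ for which $E(m,r)\le\varepsilon$, where $0<\varepsilon<1/2$, is

$$\max\Big\{1,\ \log_2\log\frac1\varepsilon-\log_2(r+1)\Big\}+O(1).$$

On this class, $r$ fractional evaluations save only $\log_2(r+1)+O(1)$ ordinary ones at best.

## 5. Numerical tests

We have made no new computations, but the published tests of (2) can be compared with its asymptotic behaviour. Let $a<\bar x$ and $0<\alpha<1$ be fixed, and suppose that

$$c=\Gamma(\alpha+1)\frac{f'(\bar x)}{D_a^\alpha f(\bar x)}$$

is finite and positive. For small $e_k=x_k-\bar x>0$, scheme (2) gives

$$e_{k+1}=e_k-(ce_k)^{1/\alpha}\big(1+O(e_k)\big).$$

Thus $e_k$ decreases to zero, and the increments of $e_k^{1-1/\alpha}$ tend to $(1/\alpha-1)c^{1/\alpha}$. The convergence is sublinear, with $e_k$ asymptotic to a multiple of $k^{-\alpha/(1-\alpha)}$, and

$$|f(x_{k+1})|\sim\frac{1-\alpha}{\alpha}\,k\,|f'(\bar x)|\,|x_{k+1}-x_k|. \tag{18}$$

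Table 1 applies (18) to the results in [3, Table 4] for $f(x)=\sin10x-0.5x+0.2$, where $\bar x\approx1.9756$ and $f'(\bar x)\approx5.66$. The agreement improves with the number of iterations. This comparison is only an illustration and plays no part in the proofs.

| $\alpha$ | iterations | last step | reported residual | value of (18) |
|---|---|---|---|---|
| 0.9 | 35 | $8.57\cdot10^{-9}$ | $2.51\cdot10^{-7}$ | $1.89\cdot10^{-7}$ |
| 0.8 | 125 | $9.65\cdot10^{-9}$ | $1.86\cdot10^{-6}$ | $1.71\cdot10^{-6}$ |
| 0.7 | 426 | $9.99\cdot10^{-9}$ | $1.06\cdot10^{-5}$ | $1.03\cdot10^{-5}$ |

Table 1: Scheme (2) with the Caputo derivative, $a=0$ and $x_0=2$. The first four columns are from [3].

## 6. Concluding remarks

The loss of order observed in [3] comes from the information that the methods use. As long as the terminals stay away from the root and the orders stay away from the integers, no bounded number of Caputo or Riemann–Liouville values improves on the order $2^{m-1}$ available from $m$ ordinary evaluations. Among the convolution operators of Theorem 4, the only exceptions are those whose kernel is an exponential polynomial. On the class of Section 4, fractional values increase the number of guaranteed digits linearly, while ordinary values increase it exponentially.

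These results concern deterministic methods, real evaluation points and simple zeros. They do not address basins of attraction, where fractional parameters may still be useful. The maximal order when the terminal approaches the root at a prescribed rate is not determined here.
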